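\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\A}{\mathbf{A}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Kc}{\overline{K}}
\newcommand{\Ic}{\overline{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On the Scaling Law for Compressive Sensing:\\ A Proof by Rotation and Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With i.i.d. Gaussian measurements, $\ell_1$ minimization recovers a fixed sparse signal with high probability when its sparsity lies below the weak threshold. Xu and Tang showed that lowering the sparsity to a fraction $1-\varpi$ of that threshold makes recovery stable with parameter $C=1/\sqrt{1-\varpi}$. They derived this scaling law from the internal and external angles of a weighted cross-polytope. In this paper we deduce it from the definition of the weak threshold, using one orthogonal change of variables and an average over a fixed number of index sets. The proof needs no angles, no Gaussian widths and no formula for the threshold, and it bounds the failure probability in every dimension. The same argument also gives a strictly larger value of $C$.
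\end{abstract}

\section{Introduction}
\label{sec:intro}
In compressive sensing, a vector $\x\in\mathbb{R}^n$ with few significant entries is to be reconstructed from $\A\x$, where $\A$ is an $m\times n$ matrix and $m<n$. The standard decoder is $\ell_1$ minimization, which returns a solution $\hat{\x}$ of
\begin{equation}
\min_{\A\z=\A\x}\|\z\|_1 .
\label{eq:l1}
\end{equation}
For Gaussian $\A$ with $m/n\to\delta$, Donoho and Tanner \cite{D,DT} determined the \emph{weak threshold} $\mu_W=\mu_W(\delta)$. It is the critical proportion of nonzero entries below which a fixed signal is recovered exactly with high probability.

When $\x$ is only approximately supported on a set $K$, one wants to bound the error by a multiple of the tail $\|\x_{\Kc}\|_1$. Xu and Hassibi \cite{XH} characterized such stability by a null space condition with a parameter $C>1$, and described the admissible $C$ implicitly through Grassmann angles. Xu and Tang \cite[Theorem~2]{XT} then found a closed form, the \emph{scaling law}: if $|K|=(1-\varpi)\mu_W n$, one may take $C=1/\sqrt{1-\varpi}$. This law underlies the analysis of two-step reweighted $\ell_1$ minimization in \cite{XT,KXAH}. Its proof, which also appears in \cite[Appendix~D]{KXAH}, expands the failure probability over the faces of a weighted cross-polytope, sends some weights to infinity, and matches the limiting internal and external angles with those of the ordinary cross-polytope.

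In this paper we prove the scaling law in two elementary steps. First, exact recovery of a signal supported on a set $I$ gives a null space inequality that is \emph{linear} in the coordinates in $I$. We may therefore rotate these coordinates, and replace the sign pattern by any vector of the same Euclidean length. Concentrating that length on a subset $K$ produces the factor $\sqrt{|I|/|K|}$. Second, we average over several sets $I\supset K$, which makes up for having to keep $|I|/n$ strictly below $\mu_W$.

The idea of enlarging $K$ and discarding the added coordinates is due to Xu and Tang, and our rotation explains the identity between angles that they computed. Their comparison is made at sparsity exactly $\mu_W n$, where the definition of the threshold does not say that recovery succeeds. The averaging step avoids this boundary case. The rotational invariance of the Gaussian null space and the first-order condition for (\ref{eq:l1}) are standard tools \cite{XH,S}.

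Null space conditions are now more often verified through Gaussian widths or statistical dimensions \cite{S,CRPW,ALMT}. To reach the scaling law that way, one needs Gordon's escape theorem or the approximate kinematic formula, an estimate for a weighted descent cone, and the variational formula for $\mu_W$. Our proof uses none of these. Recently, Chen \emph{et al.} \cite{CZJDL} proved a null space inequality below the weak threshold for a much wider class of matrices, with an unspecified positive margin. They also pass to a larger support, in order to control the off-support mass of null vectors, and our second step is similar in spirit.

Sections \ref{sec:basic} and \ref{sec:model} fix the notation and the model. Section \ref{sec:scaling} contains the whole proof of the scaling law, and Section \ref{sec:larger} improves the constant.

\section{Basic Definitions}
\label{sec:basic}
For $I\subseteq\{1,\dots,n\}$, we write $\Ic$ for its complement, $\one_I\in\mathbb{R}^n$ for its indicator vector, and $\x_I$ for the restriction of $\x$ to $I$. The null space of $\A$ is $\ker\A$. We say that $\A$ \emph{recovers} $\x$ if $\x$ is the unique solution of (\ref{eq:l1}). An event has \emph{overwhelming probability} if, for some $c>0$ and all large $n$, it fails with probability at most $e^{-cn}$.

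\section{Signal Model and Problem Description}
\label{sec:model}
The matrix $\A$ has i.i.d. $N(0,1)$ entries, and $m/n\to\delta\in(0,1)$. For $1\le l\le n$, let
\[
p_n(l)=\mathbb{P}(\A\text{ does not recover }\one_I),\qquad |I|=l .
\]
Recovery depends only on the support and signs of a signal, and the law of $\A$ is unchanged by permuting columns or changing their signs. Thus $p_n(l)$ is the failure probability for every fixed signal with $l$ nonzero entries. The defining property of the weak threshold $\mu_W\in(0,1)$ is that
\begin{equation}
p_n(\lceil\mu n\rceil)\to0\quad\text{for each fixed }\mu\in(0,\mu_W).
\label{eq:weak}
\end{equation}
It is classical that this convergence is exponential: for each such $\mu$ there is $c>0$ with $p_n(\lceil\mu n\rceil)\le e^{-cn}$ for all large $n$ \cite{D,DTexp}. In the scaling law, this rate serves only to turn ``probability tending to one'' into ``overwhelming probability''.

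The set $K$ and the component $\x_K$ are arbitrary, but are fixed before $\A$ is drawn. The tail $\x_{\Kc}$ is unrestricted. The problem is to find $C>1$, as a function of $|K|/n$, such that
\begin{equation}
\|\x_K+\w_K\|_1+\frac{\|\w_{\Kc}\|_1}{C}\ge\|\x_K\|_1
\quad\forall\,\w\in\ker\A .
\label{eq:cond}
\end{equation}

\section{The Scaling Law for the Recovery Stability}
\label{sec:scaling}
We first recall why (\ref{eq:cond}) gives stability. This known implication is not used in the proof of the scaling law.

\begin{thm}[\cite{XH,XT}]
\label{thm:stable}
If (\ref{eq:cond}) holds with $C>1$, then for every $\x_{\Kc}$, every solution $\hat{\x}$ of (\ref{eq:l1}) satisfies
\begin{align*}
\|\x_K\|_1-\|\hat{\x}_K\|_1&\le\frac{2}{C-1}\|\x_{\Kc}\|_1,\\
\|(\x-\hat{\x})_{\Kc}\|_1&\le\frac{2C}{C-1}\|\x_{\Kc}\|_1 .
\end{align*}
\end{thm}

\begin{proof}
Put $\w=\hat{\x}-\x$ and $\Delta=\|\x_K\|_1-\|\hat{\x}_K\|_1$. Then
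\[
C\Delta\le\|\w_{\Kc}\|_1\le\Delta+2\|\x_{\Kc}\|_1 .
\]
The left inequality is (\ref{eq:cond}). The right one follows from $\|\hat{\x}\|_1\le\|\x\|_1$ and the triangle inequality. Together they give both bounds.
\end{proof}

We now state the scaling law of \cite{XT}, with an explicit bound on the failure probability.

\begin{thm}[Scaling Law]
\label{thm:main}
Let $0<\varpi<1$. Fix a set $K$ with $|K|\le(1-\varpi)\mu_W n$ and a component $\x_K$. Then, with overwhelming probability, (\ref{eq:cond}) holds with
\[
C=\frac{1}{\sqrt{1-\varpi}} .
\]
More precisely, for every $n$ it fails with probability at most $r\,p_n(\lceil\theta\mu_W n\rceil)$, where $r=\lceil 2/(\varpi\mu_W)\rceil$ and $\theta=1-1/r$.
\end{thm}

The rotation step is the following lemma.

\begin{lem}
\label{lem:rot}
Fix a set $I$ of size $l\ge1$ and a vector $\bv\in\mathbb{R}^n$ supported in $I$ with $\|\bv\|_2^2\le l$. With probability at least $1-p_n(l)$,
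\[
|\ip{\bv}{\w}|\le\|\w_{\Ic}\|_1\quad\forall\,\w\in\ker\A .
\]
\end{lem}

\begin{proof}
The case $\bv=0$ is trivial, and scaling $\bv$ up only strengthens the claim, so assume $\|\bv\|_2^2=l=\|\one_I\|_2^2$. Choose an orthogonal matrix $\bU$ that acts only on the coordinates in $I$ and satisfies $\bU\bv=\one_I$. Since $\A\bU^T$ has the same law as $\A$, it recovers $\one_I$ with probability $1-p_n(l)$.

Suppose that it does, and let $\w\in\ker\A$. Then $\bU\w\in\ker(\A\bU^T)$, so for all real $t$ close enough to $0$,
\begin{align*}
0&\le\|\one_I+t\,\bU\w\|_1-\|\one_I\|_1\\
&=t\ip{\one_I}{\bU\w}+|t|\,\|(\bU\w)_{\Ic}\|_1\\
&=t\ip{\bv}{\w}+|t|\,\|\w_{\Ic}\|_1 .
\end{align*}
Taking $t$ of each sign proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $k=|K|$ and $l=\lceil\theta\mu_W n\rceil\le n$. Since $\varpi\mu_W\ge2/r$ and $\mu_W<1$,
\begin{equation}
l-k\ge(\varpi-1/r)\mu_W n\ge n/r .
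\label{eq:size}
\end{equation}
Hence we can cover $\Kc$ by $r$ fixed, possibly overlapping, sets $J_1,\dots,J_r\subseteq\Kc$, each of size $l-k$.

Let $\bs\in\{-1,0,1\}^n$ be the sign vector of $\x_K$, extended by zero outside $K$. Then
\begin{equation}
\|\theta C\bs\|_2^2\le\theta^2C^2k\le\theta\mu_W n\le l .
\label{eq:norm}
\end{equation}
Apply Lemma \ref{lem:rot} to $\bv=\theta C\bs$ and each set $I=K\cup J_j$. By the union bound, with probability at least $1-r\,p_n(l)$,
\[
\theta C\,|\ip{\bs}{\w}|\le\|\w_{\Kc}\|_1-\|\w_{J_j}\|_1
\]
for all $j$ and all $\w\in\ker\A$. Because the sets $J_j$ cover $\Kc$, the average of the right side over $j$ is at most $(1-1/r)\|\w_{\Kc}\|_1=\theta\|\w_{\Kc}\|_1$. Cancelling $\theta$ gives $C|\ip{\bs}{\w}|\le\|\w_{\Kc}\|_1$, and so
\begin{equation}
\|\x_K+\w_K\|_1\ge\ip{\bs}{\x+\w}\ge\|\x_K\|_1-\frac{\|\w_{\Kc}\|_1}{C}.
\label{eq:last}
\end{equation}
This is (\ref{eq:cond}). Finally, $r$ does not depend on $n$ and $0<\theta\mu_W<\mu_W$, so $r\,p_n(l)$ tends to zero at the exponential rate of (\ref{eq:weak}).
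\end{proof}

Both (\ref{eq:size}) and (\ref{eq:norm}) have slack proportional to $n$. The proof therefore also applies, for large $n$, when $|K|=(1-\varpi)\mu_W n+o(n)$, and it does not matter how $|K|$ is rounded.

\section{A Larger Stability Parameter}
\label{sec:larger}
Above, averaging was used only to cancel the factor $\theta$. If $\Kc$ is covered evenly, it also improves the constant.

\begin{thm}[Improved Scaling Law]
\label{thm:larger}
Fix $K$ and $\x_K$, and let $1\le k=|K|<l<n$. With probability at least $1-(n-k)p_n(l)$, condition (\ref{eq:cond}) holds with
\begin{equation}
C=\sqrt{\frac{l}{k}}\cdot\frac{n-k}{n-l}.
\label{eq:finite}
\end{equation}
In particular, if $k/n\to(1-\varpi)\mu_W$ with $0<\varpi<1$, then (\ref{eq:cond}) holds with overwhelming probability for each fixed $C>1$ such that
\begin{equation}
C<\frac{1}{\sqrt{1-\varpi}}\left(1+\frac{\varpi\mu_W}{1-\mu_W}\right).
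\label{eq:limit}
\end{equation}
\end{thm}

\begin{proof}
Arrange the elements of $\Kc$ on a circle, and let $J$ run over the $n-k$ arcs of $l-k$ consecutive elements. With $\bs$ as before, apply Lemma \ref{lem:rot} to $\bv=\sqrt{l/k}\,\bs$ and each $I=K\cup J$. All these inequalities hold together with probability at least $1-(n-k)p_n(l)$. Each element of $\Kc$ lies outside exactly $n-l$ arcs, so their average is
\[
\sqrt{\frac{l}{k}}\,|\ip{\bs}{\w}|\le\frac{n-l}{n-k}\,\|\w_{\Kc}\|_1
\quad\forall\,\w\in\ker\A .
\]
The first claim follows as in (\ref{eq:last}).

For the second claim, take $l=\lceil\mu n\rceil$ with $(1-\varpi)\mu_W<\mu<\mu_W$. As $n\to\infty$ and then $\mu\uparrow\mu_W$, the value (\ref{eq:finite}) tends to the right side of (\ref{eq:limit}). We can thus fix $\mu$ so that it exceeds the given $C$ for all large $n$. Condition (\ref{eq:cond}) is preserved when $C$ decreases, and $(n-k)p_n(l)\le ne^{-cn}$ for large $n$ by the exponential rate in (\ref{eq:weak}).
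\end{proof}

The right side of (\ref{eq:limit}) exceeds $1/\sqrt{1-\varpi}$ for all $\delta$ and $\varpi$ in $(0,1)$. We do not claim that it is optimal.

\end{document}
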